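# On the Oracle Complexity of Nonsmooth Nonconvex Optimization in Non-Euclidean Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many subgradient queries are needed to find a nearly stationary point of a Lipschitz weakly convex function on $\ell_p^n$. For $1<p\le\infty$ and $n\gtrsim\log^2(1/\epsilon)$, the answer is $\Theta(\epsilon^{-2}\min\{n,\epsilon^{-\max\{2,p\}}\})$. For functions that are weakly convex *relative* to the standard $\ell_p$ mirror map, $1<p\le2$, it is $\Theta(\epsilon^{-2/(p-1)}\min\{n,\epsilon^{-2}\})$. Relative to the entropy, no polynomial bound exists. The lower bounds hold for all randomized algorithms and come from one recursive construction. The upper bounds are attained by restarted stochastic mirror descent in high dimension and by a cutting plane method in low dimension.

## 1 Introduction

We consider the nonsmooth nonconvex problem
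$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is $L$-Lipschitz with respect to a norm $\|\cdot\|$ and $f(0)-\inf f\le\Delta$. We call $f$ *weakly convex* (WC) if it falls below its linearization at $x$ by at most $\frac\rho2\|y-x\|^2$. Following Zhang and He (2018), we call it *relatively weakly convex* (RWC) if this error is at most $\rho D_\omega(y,x)$, where $D_\omega$ is the Bregman divergence of a kernel $\omega$. Throughout,
$$K=\rho\Delta/\epsilon^2,\qquad \Lambda=L/\epsilon .$$

Zhang and He proved that on RWC problems, Stochastic Mirror Descent (SMD) brings a Bregman stationarity measure below $\epsilon^2$ in $O(K\Lambda^2)$ steps. To deduce that a subgradient is small, they need $\nabla\omega$ to be $M$-Lipschitz, which costs a factor $M^2$. On $\ell_p^n$, every $1$-strongly convex kernel has $M\ge n^{|1-2/p|}$, and the usual non-Euclidean kernels have $M=\infty$. This leaves open what a small subgradient costs in the geometries for which mirror descent was designed. For convex minimization, the corresponding question was answered by Nemirovski and Yudin (1983).

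### 1.1 Related Works

Davis and Drusvyatskiy (2019) obtained the Euclidean bound $O(K\Lambda^2)$. The non-Euclidean analyses of Davis et al. (2018), Fatkhullin and He (2024) and Jiang et al. (2026) use measures that depend on the kernel. Chen et al. (2024) showed that such measures can be small far from stationarity, and that Bregman methods can stall there. Anagnostides et al. (2026) proved exponential lower bounds for follow the regularized leader. These negative results concern particular algorithms.

Li and Pan (2026) proved that the Euclidean rate $\epsilon^{-4}$ is optimal for deterministic methods, and Liu (2026) treated randomized parallel methods. Kornowski (2026) proved a tight bound for Goldstein stationarity and zero-respecting methods. All three results are Euclidean and high-dimensional. In low Euclidean dimension, Davis et al. (2022) found Goldstein stationary points of WC functions by cutting planes, at a cost of $n$ times logarithmic factors per descent step.

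| Reference | Class | Geometry | Queries |
|---|---|---|---|
| Davis and Drusvyatskiy (2019) | WC | $\ell_2$ | $O(K\Lambda^2)$ |
| Zhang and He (2018) | RWC | $M$-smooth kernel | $O(M^2K\Lambda^2)$ |
| Li and Pan (2026), Liu (2026) | WC | $\ell_2$, large $n$ | $\Omega(K\Lambda^2)$ |
| Theorem 3.1 | WC | $\ell_p$, $1<p\le\infty$ | $\Theta(K\min\{n,\Lambda^{\max\{2,p\}}\})$ |
| Theorem 4.1 | RWC | $\ell_p$ kernel, $1<p\le2$ | $\Theta(K^{1/(p-1)}\min\{n,\Lambda^2\})$ |
| Theorem 4.2 | RWC | entropy | $\exp(\Omega(\epsilon^{-1/6}))$ |

*Table 1: Summary of bounds, each within its own parameter range.*

### 1.2 Contribution

First, we determine the complexity of WC problems on $\ell_p^n$ up to constants depending only on $p$. For $p>2$, the optimal dimension-free exponent is $p+2$. To our knowledge, the sharp dependence on $n$ is new even for $p=2$.

Second, we show that relative weak convexity is strictly harder, although it has the same Bregman stationarity rate. For the $\ell_p$ kernel the optimal exponent is $2p/(p-1)$. For the entropy, every algorithm needs superpolynomially many queries.

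The main new tool is a recursion that makes an algorithm solve order $2^h$ independent convex problems *on the same variables*, using only $h$ small auxiliary blocks. Its ingredients have precedents. The convex problems are those of Nemirovski and Yudin, analyzed by sign guessing as in Braun et al. (2017). Hiding a descent direction in a narrow cone is an idea of Kornowski and Shamir (2022). The doubling resembles that of Klee and Minty (1972).

Our restarted SMD adapts a known scheme (Davis and Grimmer, 2019; Cutkosky et al., 2023; Buzaglo and Kornowski, 2026). Our cutting plane method carries its model from one center to the next, which avoids a logarithmic factor per step.

### 1.3 Paper Organization

Section 2 defines the function classes and the stationarity measure. Section 3 gives the algorithms, the hard instances and the result for WC problems. Section 4 treats RWC problems.

## 2 Weak Convexity and Stationarity

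### 2.1 Weakly and Relatively Weakly Convex Functions

We write $\|\cdot\|_*$ for the dual norm, $\mathbb B(x,\delta)$ for a closed ball, $\partial f$ for the Clarke subdifferential and $f'(x;d)$ for the one-sided directional derivative. Also $D_\omega(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ may depend on $p$.

**Definition 2.1.** A Lipschitz function $f$ is *$\rho$-WC* if for each $x$ there is a vector $g$ such that
$$f(y)\ge f(x)+\langle g,y-x\rangle-\tfrac\rho2\|y-x\|^2\quad\text{for all }y.\tag{2.1}$$
It is *$(\rho,\omega)$-RWC* if the same holds with $\rho D_\omega(y,x)$ as the last term, or equivalently if $f+\rho\omega$ is convex.

In both cases, the vectors $g$ that work are exactly those in $\partial f(x)$. For RWC functions this follows from $\partial f=\partial(f+\rho\omega)-\rho\nabla\omega$. For WC functions, (2.1) gives
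$$f(x+s(y-x))\le(1-s)f(x)+sf(y)+\tfrac\rho2s(1-s)\|y-x\|^2 .$$
Letting $s\downarrow0$ shows that gradients satisfy (2.1), and hence so do their limits and convex combinations. Conversely, a vector satisfying (2.1) is a Fréchet subgradient. In particular,
$$\langle g,d\rangle\le f'(x;d)\quad\text{for all } g\in\partial f(x).\tag{2.2}$$

### 2.2 Stationarity Measure

**Definition 2.2.** A point $x$ is *$\epsilon$-nearly stationary* if there are $y\in\mathbb B(x,\epsilon/\rho)$ and $g\in\partial f(y)$ with $\|g\|_*\le\epsilon$.

This notion involves no kernel. For Euclidean WC functions, it is equivalent up to constants to the usual bound on the gradient of the Moreau envelope.

**Lemma 2.1.** If $x$ is not $\epsilon$-nearly stationary and $0<\delta\le\epsilon/\rho$, then $\min_{\mathbb B(x,\delta)}f\le f(x)-\epsilon\delta$.

*Proof.* Let $y$ minimize $f+\epsilon\|\cdot-x\|$ over the ball. If $y$ were interior, the sum rule would give $g\in\partial f(y)$ with $\|g\|_*\le\epsilon$. So $\|y-x\|=\delta$, and $f(y)+\epsilon\delta\le f(x)$. ∎

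## 3 Oracle Complexity of Weakly Convex Problems

### 3.1 Problem Setting and Assumptions

A query at $x$ returns $f(x)$ and one element of $\partial f(x)$. The *complexity* of a class is the least number of queries with which a randomized algorithm outputs an $\epsilon$-nearly stationary point with probability at least $3/4$, for every function in the class and every selection of subgradients.

**Assumption 3.1.** The norm is $\|\cdot\|_p$, $\Lambda\ge3$, and for a sufficiently large $C_p$,
$$K\ge C_p\log\Lambda,\qquad \Lambda\ge C_p\log^5K,\qquad n\ge C_p\log^2K .$$

For fixed $\rho,L,\Delta$, the first two conditions hold for all small $\epsilon$. Some restriction is necessary: in fixed dimension the dependence on $\Delta$ eventually becomes polylogarithmic (arXiv:2612.06342).

Both algorithms work in small balls. We call a radius $0<\delta\le\min\{\epsilon/\rho,\Delta/\epsilon\}$ *admissible* if
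$$f(y)\ge f(x)+\langle g,y-x\rangle-\epsilon\delta/16\tag{3.1}$$
whenever $x,y\in\mathbb B(0,10\Delta/\epsilon)$, $\|y-x\|\le2\delta$ and $g\in\partial f(x)$. For a $\rho$-WC function with $K\ge1$, the radius $\epsilon/(32\rho)$ is admissible.

### 3.2 Restarted SMD and a Cutting Plane Method

The first method needs only a stochastic oracle $G$ with $\mathbb EG(x)\in\partial f(x)$ and $\mathbb E\|G(x)\|_*^2\le L^2$. It uses a kernel $\omega_0$ that satisfies, on the unit ball,
$$D_{\omega_0}(v,v')\ge\|v-v'\|^\kappa/\kappa,\qquad D_{\omega_0}(v,0)\le A,\qquad\kappa\ge2 .$$
For $1<p\le2$, take $\|v\|_p^2/(2(p-1))$ and $\kappa=2$. For $2\le p<\infty$, take $2^{p-2}\|v\|_p^p/p$ and $\kappa=p$. In both cases $A$ depends only on $p$.

**Algorithm 1 (Restarted SMD).** Set $x^0=0$. For $j=0,\dots,S-1$:

1. Set $v_0=0$. For $t=0,\dots,T-1$, draw $G_t=G(x^j+\delta v_t)$ and set
$$v_{t+1}=\operatorname{argmin}_{\|v\|\le1}\{\alpha\langle G_t,v\rangle+D_{\omega_0}(v,v_t)\}.$$
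2. Set $x^{j+1}=x^j+\delta v_t$ for a uniformly random $t<T$.

Output $x^j$ for a uniformly random $j<S$.

**Algorithm 2 (Cutting planes with a transported model).** Set $x=0$ and $\varphi\equiv f(0)-L\delta$. Repeat:

1. If $\min_{\mathbb B(x,\delta)}\varphi>f(x)-\epsilon\delta$, output $x$.
2. Query the centroid $y$ of $Q=\{u\in\mathbb B(x,\delta):\varphi(u)\le f(x)-\epsilon\delta/2\}$, obtaining $f(y)$ and $g$.
3. *Null step.* If $f(y)>f(x)-\epsilon\delta/4$, replace $\varphi(u)$ by $\max\{\varphi(u),\ f(y)+\langle g,u-y\rangle-\epsilon\delta/4\}$.
4. *Serious step.* Otherwise, replace $\varphi(u)$ by $2\varphi(\frac{x+u}2)-f(x)-\epsilon\delta/8$, and then replace $x$ by $y$.

### 3.3 Complexity Results

**Theorem 3.1 (Weakly convex problems).** Let $1<p\le\infty$. Under Assumption 3.1, the complexity of (1.1) over $\rho$-WC functions is, up to factors depending only on $p$,
$$\frac{\rho\Delta}{\epsilon^2}\,\min\Big\{n,\ \Big(\frac L\epsilon\Big)^{\max\{2,p\}}\Big\}.$$
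For $p=\infty$ the minimum equals $n$. The lower bound also holds for $p=1$.

For $p=1$, the usual kernel with $A=O(\log n)$ matches the lower bound up to a factor $\log n$. The upper bounds come from the following result, which holds in every norm.

**Theorem 3.2 (Convergence).** Let $\epsilon\le L$, let $\delta$ be admissible, and put $B=\Delta/(\epsilon\delta)$.

(a) With $S=\lceil8B\rceil$, $T=\lceil A(32\Lambda)^\kappa\rceil$ and $\alpha=L^{-1}(A/T)^{1-1/\kappa}$, the output of Algorithm 1 is $\epsilon$-nearly stationary with probability at least $3/4$.

(b) Algorithm 2 outputs an $\epsilon$-nearly stationary point after at most $18nB+3n\log(4\Lambda)$ queries.

Thus, when $n\ge\Lambda^{\max\{2,p\}}$, restarted SMD with noisy subgradients is optimal even among methods that receive exact subgradients and function values.

All our lower bounds use one family of functions. Let $Z$ be a finite-dimensional normed space and write $u=(w,z_1,\dots,z_h)\in\mathbb R^m\times Z^h$. Define
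$$R_\ell=\frac{2^\ell}{68\ell^2},\qquad \tau_\ell=\frac{2^\ell}{1000\ell^4},\qquad P(u)=(\|w\|_\infty-3)_++\sum_{\ell=1}^h\ell^2(\|z_\ell\|-17R_\ell)_+ .$$

**Theorem 3.3 (Hard instances).** Let $m\ge1$ and $h\ge4$. Let $\mathcal B\subset Z$ consist of at least $8m4^h$ vectors of norm $16$, with pairwise distances at least $4$. There are a random function $\Phi$, a subgradient selection $g$ and a random set $\mathcal T\subset Z$ with the following properties.

(a) We have $-15\cdot2^h\le\Phi\le3+3P$, and
$$|\Phi(u')-\Phi(u)|\le3\|w'-w\|_\infty+C\sum_\ell\ell^4\|z'_\ell-z_\ell\|.$$

(b) For all $u,u'$,
$$\Phi(u')\ge\Phi(u)+\langle g(u),u'-u\rangle-C\sum_\ell\frac{\ell^6\|z'_\ell-z_\ell\|^2}{R_\ell+\|z_\ell\|+\|z'_\ell\|}.$$

(c) If $z_h\notin\mathcal T$, there is a direction $d=(d_w,d_1,\dots,d_h)$ with
$$\|d_w\|_\infty+\sum_\ell\|d_\ell\|\le110,\qquad\Phi'(u;d)\le-1,\qquad P'(u;d)\le0 .$$
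If $P(u)=0$, each $d_\ell$ is zero or points from $z_\ell$ toward a positive multiple of an element of $\mathcal B$. If $P(u)>0$, then $d$ moves a single nonzero block toward the origin.

(d) Any randomized algorithm making at most $m2^h/256$ queries outputs a point whose block $z_h$ is within $\tau_h$ of a point of $\mathcal T$ with probability at most $1/4$.

### 3.4 Convergence Analysis

*Proof of Theorem 3.2.* Algorithm 1 uses at most $9B$ balls, and Algorithm 2 makes at most $4B$ serious steps. Each move has length at most $\delta$. Hence every ball used lies in $\mathbb B(0,10\Delta/\epsilon)$, and (3.1) applies.

(a) Let $\kappa'=\kappa/(\kappa-1)\le2$. For $\|v\|\le1$, the three-point inequality and Young's inequality give
$$\alpha\langle G_t,v_t-v\rangle\le D_{\omega_0}(v,v_t)-D_{\omega_0}(v,v_{t+1})+(\alpha\|G_t\|_*)^{\kappa'} .$$
Condition on $x^j$, and choose $v$ so that $x^j+\delta v$ minimizes $f$ on $\mathbb B(x^j,\delta)$. Since $(\alpha L)^{\kappa'}=A/T$,
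$$\frac1T\sum_t\mathbb E\langle G_t,v_t-v\rangle\le2L(A/T)^{1/\kappa}\le\epsilon/16 .$$
By (3.1), $\mathbb E[f(x^{j+1})\mid x^j]\le\min_{\mathbb B(x^j,\delta)}f+\epsilon\delta/8$. Let $\pi_j$ be the probability that $x^j$ is not $\epsilon$-nearly stationary. Lemma 2.1 yields
$$\mathbb Ef(x^{j+1})\le\mathbb Ef(x^j)-\epsilon\delta(\pi_j-1/8).$$
Summing gives $\frac1S\sum_j\pi_j\le B/S+1/8\le1/4$.

(b) The model $\varphi$ is always convex and $L$-Lipschitz. It also satisfies $\varphi\le f$ on $\mathbb B(x,\delta)$. Null steps preserve this by (3.1). In a serious step, let $u\in\mathbb B(y,\delta)$. Then $\frac{x+u}2\in\mathbb B(x,\delta)$, and two applications of (3.1) at this midpoint give
$$f(u)\ge2f\big(\tfrac{x+u}2\big)-f(x)-\epsilon\delta/8,$$
as required. By Lemma 2.1, the output is therefore correct.

Whenever a query is made in step 2, some $y^*\in\mathbb B(x,\delta)$ has $\varphi(y^*)\le f(x)-\epsilon\delta$. So $Q$ contains the image of the ball under the homothety with center $y^*$ and ratio $1/(4\Lambda)$. Consequently
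$$\operatorname{vol}Q\ge(4\Lambda)^{-n}\operatorname{vol}\mathbb B(0,\delta).$$

After a null step, the new set lies in $Q\cap\{u:\langle g,u-y\rangle<0\}$. By Grünbaum's inequality (1960), a cut through the centroid retains at most a fraction $1-1/e$ of the volume.

For a serious step, let $Q^+=\{u\in\mathbb B(x,\delta):\varphi(u)\le f(x)\}$, using the old model and center. The new set $Q'$ satisfies $\frac12(x+Q')\subset Q^+$. Convexity gives $\frac12(y^*+Q^+)\subset Q$. Hence $\operatorname{vol}Q'\le4^n\operatorname{vol}Q$.

If $\nu$ null steps precede the last query, then $(4\Lambda)^{-n}\le(1-1/e)^\nu4^{4nB}$. Thus $\nu\le2.2n\log(4\Lambda)+13nB$. Adding the serious steps and the first and last queries proves the bound. ∎

### 3.5 Lower Bound Analysis

The construction joins two independent hard functions into one that is twice as hard. Both use the same variables, and the second lies below the first in a maximum. Nearly minimizing the first reveals a secret direction in a new block. Moving in that direction lowers the first function and uncovers the second.

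*Proof of Theorem 3.3.*

**Step 1: Cones and gates.** Put
$$E_\ell=8\cdot2^\ell/\ell^2>6,\qquad D_0=1,\qquad D_\ell=2D_{\ell-1}+E_\ell .$$
Then $2^\ell\le D_\ell\le15\cdot2^\ell$. Fix a level $\ell\ge1$ and $b\in\mathcal B$. Abbreviate $R=R_\ell$ and $\tau=\tau_\ell\le R/4$, and define
$$\psi(z)=\max_{0\le s\le R}\{s-\|z-sb\|\},\qquad \Gamma(z)=\ell^2\max\{2\tau-\psi(z),\ 2\|z\|-64\tau\}.$$

The function $\psi$ is concave and $1$-Lipschitz. It satisfies $-\|z\|\le\psi(z)\le\|z\|/16$, and $\psi(sb)=s$ for $0\le s\le R$. We call $\{\psi>0\}$ the *cone* of $b$. A point $z$ of this cone has $\|z/s-b\|<1$ for some $0<s\le R$. Hence
$$\|z\|<17R,\qquad\big\|16z/\|z\|-b\big\|<2 .$$
In particular, distinct elements of $\mathcal B$ have disjoint cones.

The *gate* $\Gamma$ is convex, nonnegative and $2\ell^2$-Lipschitz, and $\Gamma(2\tau b)=0$. Moreover,
$$\text{if the first entry of }\Gamma\text{ is maximal, then }\|z\|\le66\tau<17R\text{ and }\Gamma(z)\le68\ell^2\tau .\tag{3.2}$$

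Finally, let $\sigma_\ell(t)=5000\ell^2\int_0^t\min\{1,s_+/\tau\}\,ds$. This function is nondecreasing, vanishes for $t\le0$, and satisfies
$$\sigma_\ell(\tau)<E_\ell/2,\qquad\sigma_\ell(R/2)\ge1250\ell^2R>D_\ell+3 .\tag{3.3}$$

**Step 2: The recursion.** Take a complete binary tree of height $h$, with leaves at level $0$. Give each vertex $v$ an independent uniform *secret* $b_v$, drawn from $\{\pm1\}^m$ at a leaf and from $\mathcal B$ otherwise. At a leaf, set
$$F_v=\max\Big\{\max_ib_{v,i}w_i,\ 2\|w\|_\infty-3\Big\}.$$
At a vertex $v$ of level $\ell\ge1$, build $\psi_v$ and $\Gamma_v$ from $b_v$, and write $s_v=\sigma_\ell(\psi_v(z_\ell))$. With left child $v_0$ and right child $v_1$, set
$$F_v=\max\big\{F_{v_0}-5\ell^2s_v,\quad\Gamma_v(z_\ell)-s_v-D_{\ell-1},\quad F_{v_1}-D_{\ell-1}-E_\ell\big\}.\tag{3.4}$$
Thus $F_v$ depends only on $w,z_1,\dots,z_\ell$. Define
$$\Phi=\max\{F_{\rm root},-D_h\}+P,\qquad\mathcal T=\{\psi_{\rm root}>\tau_h\}.$$

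Expanding all maxima, except the one over $i$, writes $\Phi-P$ as a maximum of *atoms*. Besides the constant $-D_h$, each vertex contributes two atoms. Its *secret atom* comes from the first entry of its leaf function or gate, and its *public atom* from the second. Every atom is a convex function minus at most one term $s_v$ or $5\ell^2s_v$ from each level.

The oracle picks the first maximal atom in a fixed order, and differentiates it and $P$ by the chain rule with fixed selections. For $\max_ib_{v,i}w_i$, it sorts the indices by decreasing $|w_i|$, breaking ties by index, and uses the first maximizer.

**Step 3: Proof of (a) and (b).** Since $34\ell^2R_\ell\le D_{\ell-1}$, we have $\Gamma_v-D_{\ell-1}\le2P$. Leaf functions are at most $3+2P$. Therefore
$$F_v\le3+2P\quad\text{for every }v.\tag{3.5}$$
This gives the bounds on $\Phi$. The Lipschitz estimate holds atom by atom.

For (b), let $a=\|z'-z\|$ and let $q$ be a supergradient of $\psi$ at $z$. Since $\sigma_\ell'\ge0$,
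$$-\sigma_\ell(\psi(z'))\ge-\sigma_\ell(\psi(z))-\sigma_\ell'(\psi(z))\langle q,z'-z\rangle-D_{\sigma_\ell}(\psi(z'),\psi(z)).$$
The last term is at most $5000\ell^2\min\{a^2/\tau,a\}$, and it vanishes unless $z$ or $z'$ lies in the cone. In that case $R+\|z\|+\|z'\|\le35R+a$. Also
$$\min\{a^2/\tau,a\}\le\Big(1+\frac{35R}\tau\Big)\frac{a^2}{35R+a},\qquad \frac R\tau\le15\ell^2 .$$
Applying this to the atom selected at $u$ proves (b). In particular, $\Phi$ is weakly convex and $g(u)\in\partial\Phi(u)$.

**Step 4: Proof of (c).** Suppose first that $\|z_\ell\|>17R_\ell$ for some $\ell$. Near $u$, all terms $s_v$ of level $\ell$ vanish and all gates of that level equal their second entry. So $\Phi-P$ is locally a nondecreasing function of $\|z_\ell\|$, and $d_\ell=-z_\ell/\|z_\ell\|$ works. If $\|w\|_\infty>3$, the same argument applies to $d_w=-w/\|w\|_\infty$.

Now let $P(u)=0$, so that every $F_v(u)\le3$ by (3.5). We prove the following by induction on the level $\ell$ of $v$.

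*Claim.* If $F_v(u)>-D_\ell$, there is a direction $d$ pointing into $\{P=0\}$, of the form stated in (c), with
$$F_v'(u;d)\le-1,\qquad\|d_w\|_\infty\le1,\qquad\|d_i\|\le65/i^2\quad(i\le\ell).$$

At a leaf, $F_v(-b_v)=-1$ and $\|w+b_v\|_\infty\le F_v(w)+1$. By convexity, $d_w=-(w+b_v)/(F_v(w)+1)$ works.

At an internal vertex, write $z=z_\ell$. Call an entry of (3.4) *active* if it attains the maximum. If the third entry is active, then $F_{v_1}>-D_{\ell-1}$, and comparison with the second entry gives
$$s_v\ge E_\ell-3\ge E_\ell/2 .\tag{3.6}$$
The first entry is then at most $3-20\cdot2^\ell<-D_\ell$. So the first and third entries are never active together. There are three cases.

*Case $\psi_v(z)\le\tau$.* The third entry is inactive by (3.3) and (3.6). Put $\gamma=\Gamma_v(z)/\ell^2\ge\tau$. Then $\|z\|\le\gamma/2+32\tau$, so
$$d_\ell=(2\tau b_v-z)/\Gamma_v(z)$$
has norm at most $65/\ell^2$. Along $d_\ell$, convexity makes $\Gamma_v$ decrease at rate at least $1$. Concavity makes $\psi_v$ increase, so $s_v$ does not decrease. If the first entry is active, then $F_{v_0}\ge\Gamma_v(z)-D_{\ell-1}>-D_{\ell-1}$, and we use the direction of $v_0$ in the lower blocks. Otherwise we leave those blocks fixed.

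*Case $\tau<\psi_v(z)\le R/2$.* Take $d_\ell=(Rb_v-z)/(\ell^2R)$, which has norm at most $33/\ell^2$. By concavity, $\psi_v$ increases at rate at least $1/(2\ell^2)$. So $s_v$ increases at rate at least $2500$, while $\Gamma_v$ increases at rate at most $66$. If the third entry is active, use the direction of $v_1$ in the lower blocks. Otherwise leave them fixed.

*Case $\psi_v(z)>R/2$.* By (3.3), the first two entries are below $-D_\ell$. Use the direction of $v_1$, with $d_\ell=0$.

In each case every active entry decreases at rate at least $1$, which proves the claim.

If $z_h\notin\mathcal T$, the second entry at the root exceeds $-E_h/2-D_{h-1}>-D_h$. So the claim applies at the root, and $1+65\sum_ii^{-2}<110$ gives (c).

**Step 5: Checkpoints.** For a vertex $v$, let $a_v$ be the sum of $D_{\ell-1}+E_\ell$ over the ancestors that have $v$ in their right subtree, where $\ell$ is the ancestor's level. By induction, consecutive leaves have offsets $a_j$ increasing by at least $1$. Also, every leaf $j$ below a vertex $v$ of level $\ell$ has $a_j\le a_v+D_\ell-1$.

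Define the *exposure level* of $v$ by
$$e_v=3-a_v\ \text{ at a leaf},\qquad e_v=68\ell^2\tau_\ell-D_{\ell-1}-a_v\ \text{ at level }\ell\ge1 .$$
A maximal secret atom is at least as large as the corresponding public atom. At a leaf this forces $\|w\|_\infty\le3$, and at an internal vertex (3.2) applies. Hence
$$\text{the secret atom of }v\text{ can be maximal only if }F_{\rm root}(u)\le e_v .\tag{3.7}$$

Say that $v$ *spoils* a leaf $j$ in its left subtree if $e_v\ge-a_j$. The $i$-th leaf from the right of that subtree has $a_j\le a_v+D_{\ell-1}-i$. So $v$ spoils at most $68\ell^2\tau_\ell$ leaves, and the total number of spoiled leaves is at most
$$\sum_\ell2^{h-\ell}\cdot68\ell^2\tau_\ell<2^{h-2}.$$
At least $2^{h-2}$ leaves in the left subtree of the root are therefore unspoiled. Taking every fourth one gives *checkpoints* $j_1,\dots,j_J$, in order from left to right, with $J=2^{h-4}$. Put $\beta_r=-a_{j_r}$. The following vertices have exposure level below $\beta_r$:

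- every checkpoint after $j_r$;
- every ancestor that has $j_r$ in its left subtree, including the root.

**Step 6: Proof of (d).** Fix the algorithm's random seed and let it make $N\le m2^h/256$ queries. We simulate the oracle in stages, starting at $r=1$. At stage $r$, we *release* the secrets of all vertices $v\ne j_r$ with $e_v\ge\beta_r$.

Given a query, inspect the signs $b_{j_r,i}$ in the oracle's order, and stop at the first index with $b_{j_r,i}w_i\ge0$. If there is none, pass to stage $r+1$ and repeat with the same query. If this happens at stage $J$, abort.

When a scan stops, it has determined $\max_ib_{j_r,i}w_i\ge0$ and the selected subgradient. We then answer the query after deleting the secret atoms of all other unreleased vertices and setting all unreleased terms $s_v$ to zero. This uses only released secrets and inspected signs.

Call a submitted point a *hit* if, for some currently unreleased internal vertex, the corresponding block lies in that vertex's cone. For a query that is not a hit, the simulated answer is correct. Indeed, the unreleased terms $s_v$ and their chain-rule derivatives vanish. No such term therefore lowers the atoms of $j_r$, so $F_{\rm root}(u)\ge\beta_r$. By (3.7), no deleted atom is maximal.

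In the simulation, the unreleased secrets and uninspected signs remain independent and uniform given the past. Since cones are disjoint, the probability that some query or the output is a hit is at most
$$(N+1)2^h/|\mathcal B|\le1/8 .$$
Each newly inspected sign stops the scan with probability at least $1/2$. So a query inspects at most two new signs in expectation, counted over all stages. Aborting requires $Jm$ new signs, and thus has probability at most $2N/(Jm)\le1/8$.

Outside these two events, the simulation agrees with the true run and the root is unreleased. The output then has $\psi_{\rm root}(z_h)\le0$. Since $\psi_{\rm root}$ is $1$-Lipschitz, $z_h$ is not within $\tau_h$ of any point of $\mathcal T$. ∎

*Proof of Theorem 3.1.* For the upper bound, apply Theorem 3.2 with $\delta=\epsilon/(32\rho)$, so that $B=32K$, and use $K\ge\log\Lambda$.

For the lower bound, put $\kappa=\max\{2,p\}$ and $h=\lfloor\log_2(cK)\rfloor$. Let $m$ be the largest power of two with $m\le n/2$ and $m^{1/\kappa}\le c\Lambda$. Let $Z=\ell_p^k$ with $k=2h+5+\log_2m$. Assumption 3.1 gives $h\ge4$ and $m+hk<n$.

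Let $\mathcal B$ be a maximal $4$-separated subset of the sphere of radius $16$ in $Z$. Balls of radius $8$ around its points cover the shell $12\le\|z\|\le16$. Comparing volumes gives $|\mathcal B|\ge2^{k-2}=8m4^h$.

There is an invertible $m\times m$ matrix $W$ with
$$\|Wy\|_\infty\le m^{1/\kappa}\|y\|_p,\qquad\|W^{-1}w\|_p\le\|w\|_\infty .$$
For $p\ge2$, take $m^{1/p}I$. For $p<2$, take $m^{1/p-1/2}H$ with $H$ a Hadamard matrix, and use Hölder's inequality and $H^\top H=mI$.

Split $x$ into blocks $y,z_1,\dots,z_h$ and unused coordinates. Put $Ux=(Wy,z_1,\dots,z_h)$ and
$$f(x)=250\epsilon\theta\,\Phi(Ux/\theta),\qquad\theta=C\epsilon/\rho .\tag{3.8}$$
Since $\sum_\ell\ell^6/R_\ell<\infty$, Theorem 3.3(b) shows that $f$ is $\rho$-WC when $C$ is large. Since $\inf_h\tau_h>0$, we may also assume $\theta\tau_h\ge\epsilon/\rho$. By (a), the initial gap is at most $4250\epsilon\theta2^h$ and the Lipschitz constant is $O(\epsilon(m^{1/\kappa}+h^5))$. For small $c$, these are at most $\Delta$ and $L$.

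The direction in (c) has a preimage under $U$ of norm at most $110$. By (2.2), every subgradient of $f$ has dual norm greater than $\epsilon$ unless $z_h/\theta\in\mathcal T$. So an $\epsilon$-nearly stationary point has $z_h/\theta$ within $\tau_h$ of a point of $\mathcal T$. By (d), finding one requires more than
$$m2^h/256\ge c_pK\min\{n,\Lambda^\kappa\}$$
queries for some realization of $\Phi$. ∎

## 4 Extension to Relatively Weakly Convex Problems

By Theorem 3.3(b), the hard functions need large negative curvature only where a block is near zero. The usual non-Euclidean kernels have large curvature in the same places. This lets us shrink the construction further while keeping it RWC. We begin with
$$\omega_p(x)=\frac{\|x\|_p^2}{2(p-1)},\qquad1<p\le2 .$$

**Lemma 4.1.** Let $x,x'\in\mathbb R^n$, with all norms being $\ell_p$ norms.

(a) If $\|x\|,\|x'\|\le r$, then $D_{\omega_p}(x',x)\le\frac3{p-1}r^{2-p}\|x'-x\|^p$.

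(b) If $z_\ell,z_\ell'$ are the restrictions of $x,x'$ to disjoint coordinate blocks, then, with $0/0=0$,
$$D_{\omega_p}(x',x)\ge\frac{\|x\|^{2-p}}2\sum_\ell\frac{\|z_\ell'-z_\ell\|^2}{(\|z_\ell\|+\|z'_\ell\|)^{2-p}} .$$

*Proof.* By continuity, assume $x\ne0$. Let $\Psi=\|\cdot\|^p$. Integrating in each coordinate gives
$$\frac{p(p-1)}2\sum_i\frac{(x_i'-x_i)^2}{(|x_i|+|x_i'|)^{2-p}}\le D_\Psi(x',x)\le2\|x'-x\|^p .$$
For convex $\chi$, we have $D_{\chi\circ F}(x',x)\ge\chi'(F(x))D_F(x',x)$. Therefore
$$D_\Psi\ge p\|x\|^{p-1}D_{\|\cdot\|},\qquad D_{\omega_p}\ge\frac{\|x\|^{2-p}}{p(p-1)}D_\Psi .$$
The first inequality and the identity $(p-1)D_{\omega_p}=\|x\|D_{\|\cdot\|}+\frac12(\|x'\|-\|x\|)^2$ give (a). The second, with Hölder's inequality in each block, gives (b). ∎

**Theorem 4.1 (The $\ell_p$ kernel).** Let $1<p\le2$. Under Assumption 3.1, the complexity of (1.1) over $(\rho,\omega_p)$-RWC functions is, up to factors depending only on $p$,
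$$\Big(\frac{\rho\Delta}{\epsilon^2}\Big)^{1/(p-1)}\min\Big\{n,\ \frac{L^2}{\epsilon^2}\Big\}.$$

*Proof.* By Lemma 4.1(a), the radius
$$\delta=\frac\Delta\epsilon\Big(\frac{p-1}{960K}\Big)^{1/(p-1)}$$
is admissible. Theorem 3.2 then gives the upper bound.

For the lower bound, take the largest $h$ with $2^{h(p-1)}\le c_pK$. Choose $m,k,\mathcal B,U$ as in the proof of Theorem 3.1, and let $\xi$ be an unused coordinate. With $\theta=\Delta/(4250\epsilon2^h)$, define
$$f(x)=250\epsilon\theta\max\big\{\Phi(Ux/\theta),\ \ 3+3P(Ux/\theta)+2^h-\xi/\theta\big\}.$$
As before, $f$ is $L$-Lipschitz and its initial gap is at most $\Delta$.

We check the RWC inequality at each $x$. If the second entry is maximal, it holds because that entry is convex. Otherwise, $\Phi\le3+3P$ forces $\|x\|\ge\xi\ge\theta2^h$. Note that $R_\ell+t\ge R_\ell^{p-1}t^{2-p}$ for $t\ge0$, and that $\sup_\ell\ell^6R_\ell^{1-p}<\infty$. By Theorem 3.3(b) and Lemma 4.1(b), the linearization error at $x'$ is at most
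$$C_p\epsilon\theta^{1-p}\sum_\ell\frac{\|z'_\ell-z_\ell\|^2}{(\|z_\ell\|+\|z_\ell'\|)^{2-p}}\le\frac{2C_p\epsilon}{\theta\,2^{h(2-p)}}D_{\omega_p}(x',x)=\frac{8500\,C_p\,2^{h(p-1)}}K\,\rho D_{\omega_p}(x',x).$$
So $f$ is $(\rho,\omega_p)$-RWC when $c_p$ is small.

If $z_h/\theta\notin\mathcal T$, take the preimage of the direction in Theorem 3.3(c) and also increase $\xi$ at unit speed. This direction has norm at most $111$ and decreases $f$ at rate at least $250\epsilon$. Hence all subgradients there have dual norm greater than $\epsilon$. Also $\theta\tau_h\ge\epsilon/\rho$, because $K\ge Ch^4$.

A query to $f$ can be answered with one query to $\Phi$. Theorem 3.3(d) therefore gives the lower bound $m2^h/256$, which has the stated order. ∎

**Remark 4.1.** Zhang and He's $O(\epsilon^{-4})$ bound for Bregman stationarity applies to this class. In high dimension, a small subgradient costs $\Theta(\epsilon^{-2p/(p-1)})$ queries. For $p<2$, no algorithm can close the gap between the two.

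The exponent diverges as $p\downarrow1$. For the entropy, let $X$ be the probability simplex with the $\ell_1$ norm. In Definition 2.2, we now require $y\in X$ and replace $\partial f(y)$ by $\partial f(y)+N_X(y)$, where $N_X$ is the normal cone.

**Theorem 4.2 (The entropy kernel).** Let $\rho=L=\Delta=1$ and let $\epsilon$ be sufficiently small. In some dimension $n=O(\epsilon^{-1/3})$, the complexity over functions for which $f(x)+\sum_ix_i\log x_i$ is convex on $X$ is at least $\exp(c\,\epsilon^{-1/6})$.

*Proof.* Take $m=1$, $h=\lfloor c\epsilon^{-1/6}\rfloor$ and $Z=\ell_1^{2k}$. By the Gilbert–Varshamov bound, for some $k=O(h)$ there are $8\cdot4^h$ words $\eta\in\{0,1\}^k$ at pairwise Hamming distance at least $k/8$. The nonnegative vectors $\frac{16}k(\eta,\mathbf 1-\eta)$ form a valid set $\mathcal B$.

Write $x=(x_+,x_-,z_1,\dots,z_h)$, so that $n=2+2hk$, and put $Ux=(x_+-x_-,z_1,\dots,z_h)$. Define $f$ by (3.8) with $\theta=2^{-h}$. Its Lipschitz constant is $O(\epsilon h^5)$, so both this constant and the oscillation of $f$ on $X$ are at most $1$.

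By Theorem 3.3(b) and the Cauchy–Schwarz inequality, the linearization error at a relative interior point $x$ is at most
$$C\epsilon h^6\sum_\ell\frac{\|z'_\ell-z_\ell\|_1^2}{\|z_\ell\|_1+\|z_\ell'\|_1}\le C\epsilon h^6\sum_i\frac{(x_i'-x_i)^2}{x_i+x_i'}\le2C\epsilon h^6\,\mathrm{KL}(x'\|x).$$
For small $c$, this proves the required convexity, which extends to the boundary by continuity.

Suppose $z_h/\theta\notin\mathcal T$. Lift the direction in Theorem 3.3(c) by solving
$$d_+-d_-=d_w,\qquad d_++d_-=-\sum_\ell\langle\mathbf 1,d_\ell\rangle .$$
The lift has norm at most $220$. We check that it is feasible for $X$.

- If $P(Ux/\theta)=0$, then $\sum_\ell\|z_\ell\|_1\le1/2$ and $|x_+-x_-|\le3\theta<1/2$. So $x_+$ and $x_-$ are positive, and each $z_\ell$ stays fixed or moves toward a nonnegative vector.
- If $P(Ux/\theta)>0$, mass moves either from one block $z_\ell$ to $x_\pm$, or from the larger of $x_\pm$ to the smaller.

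By (2.2), every element of $\partial f(x)+N_X(x)$ then has dual norm at least $250\epsilon/220>\epsilon$. Finally, $\theta\tau_h=1/(1000h^4)\ge\epsilon$. Theorem 3.3(d) shows that more than $2^h/256$ queries are needed. ∎

## 5 Conclusion

We have determined the cost of near stationarity for weakly convex functions on $\ell_p^n$ and for functions that are weakly convex relative to the $\ell_p$ kernel. Restarted SMD is optimal in high dimension, and cutting planes are optimal in low dimension. Relative weak convexity raises the exponent, and for the entropy it rules out polynomial complexity.

Several questions remain open: the factor $\log n$ at $p=1$, dimensions below $\log^2K$, the exact growth rate for the entropy, and oracles that return the entire subdifferential.
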